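\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\scm}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\pa}{\mathrm{pa}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Perfect Causal Discovery Guarantees Only\\ the Square of the Best Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller, Milli, and Hardt showed that a procedure for designing classifiers that
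incentivize improvement can be used to orient a causal graph. We ask how far
this reduction is from an equivalence. Suppose the designer knows the graph and
every interventional distribution, and the best classifier improves the label by
$\delta$. In the agent model of their reduction, we determine, for every graph,
how much improvement the designer can guarantee. The answer is $\delta$,
$\Theta(p\delta)$, $\Theta(p\delta^2)$, or zero, where $p$ bounds the
conditional probabilities of the manipulable feature from below. With a
three-valued label, two faithful models can agree on all experiments and give
every classifier opposite improvements, so the converse reduction is false.
With a binary label, one explicit randomized classifier guarantees
$p\delta^2/(1-p)^2$ in all compatible models at once. On every graph with a
mediator, we construct instances showing that this is optimal, including the
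constant.
\end{abstract}

\section{Introduction}

A decision rule can lead people to acquire the quality it is meant to measure,
or only the appearance of that quality. \citet{miller2020} gave this distinction
a causal definition. They then proved that an oracle for their \emph{good
incentives problem}, which asks for a classifier with positive improvement,
suffices to orient the edges of the causal graph. The natural way to strengthen
their theorem is to prove its converse. They make no such claim, although the
result is sometimes summarized as an equivalence \citep{gois2026}.

Consider a school that wants its grading rule to steer students toward better
study methods. Suppose it has finished causal discovery, and even knows the
result of every randomized trial. Can it now design good incentives? The
difficulty is that the best rule may ask a student to change methods because of
the coursework her current method produced. Whether this helps depends on how the
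same student would fare under two methods, and a trial assigns her only one.

We make two contributions. First, we construct instances in which complete
experimental knowledge secures little or none of the available improvement.
Second, we give classifiers that match these instances on every graph. For a
binary label, they secure a definite amount of improvement even when no experiment
can tell whether any given individual should adapt.

\subsection{The Value of a Causal Network}

We use the agent model from the reduction of \citet{miller2020}, in which one
feature $T$ can be manipulated. Each value of $T$ has probability at least $p$
given its parents. The designer knows the \emph{causal network}, meaning the
graph and the conditional distribution of each variable given its parents. She
does not know the structural equations.

If the best classifier raises the mean of the label $Y$ by $\delta$, the amount
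she can guarantee is given in Table~\ref{tab:main}. Only two properties of the
graph matter: whether a \emph{mediator} lies on a directed path from $T$ to $Y$,
and whether $Y$ has a child. For the school, coursework is a mediator, and a
test score caused by mastery of the subject is a child.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& $Y$ has no child & \multicolumn{2}{c}{$Y$ has a child}\\
\cmidrule(l){3-4}
& binary or general labels & binary labels & general labels\\
\midrule
No mediator & $\delta$ & $\Theta(p\delta)$ & $0$\\
Mediator & $\Theta(p\delta^2)$ & $\Theta(p\delta^2)$ & $0$\\
\bottomrule
\end{tabular}
\caption{The improvement that can be guaranteed from the causal network when
improvement $\delta$ is available. Theorem~\ref{thm:main} gives the constants,
which do not depend on the graph.}
\label{tab:main}
\end{table}

\subsection{Inevitability of the Square}

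The classifier behind the quadratic entries is simple. With probability
proportional to an individual's predicted failure, it asks her to redraw $T$
from its usual distribution. Flows between two values of $T$ then cancel, except
that those who are doing badly leave more often. What remains is a variance,
which is nonnegative in every model and controls the square of the best
improvement. The only causal knowledge this rule uses is the set of parents of
$T$. For binary labels it therefore gives a partial converse to the reduction:
orienting the edges at $T$ is enough to improve whenever improvement is possible.

The matching instance is a ladder with about $1/\delta$ rungs. Each individual
has one value of $T$ that lifts her by a rung. Her features identify this value,
but in a code that no experiment reveals. Without the code, gains and losses
cancel on every interior rung. Only the bottom rung, which holds about a
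$\delta$ fraction of the population, can be helped.

\subsection{Related Work}

Our agent model descends from \citet{hardt2016}. \citet{miller2020} already
note that improvement is a counterfactual quantity, and it is classical that
experiments do not determine counterfactuals \citep{pearl2009}. Algorithms that
learn to incentivize improvement, such as those of \citet{shavit2020} and
\citet{yan2023}, restrict the form of the structural equations.

The closest negative results concern algorithmic recourse. \citet{karimi2020}
show that recourse for a given individual cannot in general be guaranteed without
the structural equations. Their example, adapted from \citet{peters2017},
reflects a noise variable, and our Theorem~\ref{thm:zero} uses a reflection of
the same kind. \citet{plecko2026} give a related example with a mediator. Such
examples show that the effect of an action on an individual is not identified.
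They leave open whether some rule helps the population in every compatible
model. We show that for binary labels one always does, whenever help is possible.

When only the graph is known, \citet{karimi2020} and \citet{konig2023} condition
on non-descendants of the manipulated features. On our ladder every such rule
has improvement zero, so it cannot attain our guarantee. Other work bounds
counterfactual effects for a given instance \citep{vonkugelgen2021}, optimizes
against such bounds \citep{lally2026}, or bounds the value of an oracle that
knows individual responses \citep{shahn2026}. We know of no earlier result that
determines how much of the counterfactual optimum a robust policy retains.

The idea of switching at a rate that falls linearly with one's payoff comes from
evolutionary game theory. There it yields the replicator dynamics, under which
mean payoff grows in proportion to its variance
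\citep{bjornerstedt1996,schlag1998}. Our policy adapts this rule. What we add is
its analysis for a fixed individual whose label is seen only through its causes
and effects, the sharp comparison with the counterfactual optimum, and the proof
that no policy does better.

\section{Causal background}

Let $G$ be a directed acyclic graph on features $X=(X_1,\dots,X_n)$ and a label
$Y$. All of these variables take finitely many values, and $Y\in[0,1]$. The label
is \emph{binary} if $Y\in\{0,1\}$. A \emph{model} $\scm$ on $G$ is a Markovian
structural causal model \citep{pearl2009}: each variable is a function of its
parents and of its own exogenous variable, and the exogenous variables are
independent. We write $\PA_T$ for the parents of a variable $T$, and $U_T$ for
its exogenous variable.

Each structural equation induces a kernel, such as $P_T(t\mid \pa_T)$. We call
the graph together with its kernels the \emph{causal network} $P$, and write
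$\scm\models P$. The network determines the observational distribution and, by
the truncated factorization, every interventional distribution.

For a feature $T$ with set of values $\T$ and for $a\in\T$, let $X^a$ and $Y^a$
be the features and label under the intervention $T:=a$. All of these are
defined on the same exogenous variables. The network determines the law of
$(X^a,Y^a)$ for each $a$, but generally not their joint law as $a$ varies.

\section{A Framework for Incentive Design with a Known Network}

\subsection{The Agent Model}

Fix a manipulable feature $T$ with at least two values. We assume that $T$ is an
ancestor of $Y$, since otherwise adaptation cannot change the label. A
\emph{mediator} is an interior vertex of a directed path from $T$ to $Y$.

In the model of \citet{miller2020}, an individual chooses an action to maximize
her score minus her cost. The score is computed from her original features with
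the chosen coordinates changed. An $\varepsilon$-best response, for
$\varepsilon\in(0,1]$, obtains at least $\varepsilon$ times the maximum utility.
The response depends only on the features, the classifier, and the cost. As in
their reduction, the classifier also sees an immutable copy of the original
value of $T$. Scores lie in $[0,1]$. Doing nothing is free, moving $T$ within
$\T$ costs less than $1$ (in their reduction it is free), and every other action
costs $2$.

A \emph{policy} $\pi$ assigns to each feature vector $x$ a distribution
$\pi(\cdot\mid x)$ on $\T$. Its improvement is
\[
I_\scm(\pi)=\ex\sum_{b\in\T}\pi(b\mid X)\,(Y^b-Y),
\qquad\text{and we set}\qquad
\OPT(\scm)=\max_\pi I_\scm(\pi).
\]
We drop $\scm$ from the notation when it is clear.

Policies and classifiers are interchangeable here. An action of cost $2$ has
negative utility and is never chosen, so each classifier induces a policy, and
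$I_\scm$ is its improvement in the sense of \citet{miller2020}. Conversely,
given a deterministic policy, accept an individual exactly when her new value of
$T$ is the one prescribed for her original features. That action has positive
utility and no other action does, so it is her only $\varepsilon$-best response.

A general policy is a mixture of deterministic ones. It is implemented in
expectation by publishing a randomly drawn classifier. If individuals carry an
independent, immutable lottery number, a single deterministic classifier
implements it exactly.

\subsection{Evaluating Causal Knowledge}

A network has \emph{overlap} $p>0$ if $P_T(t\mid\pa_T)\ge p$ for all $t$ and
$\pa_T$. This forces $|\T|\le 1/p$.

\begin{definition}[Guaranteed improvement]
For a graph $G$ with distinguished vertices $T$ and $Y$, let
\[
V_G(p,\delta)=\inf_P\ \sup_\pi\ \inf\bigl\{I_\scm(\pi):\ \scm\models P,\
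\OPT(\scm)\ge\delta\bigr\},
\]
where $P$ ranges over networks on $G$ with overlap $p$, and
$\inf\emptyset=+\infty$. There are two versions, according to whether $P$ ranges
over binary labels or over general labels.
\end{definition}

The designer thus sees the whole network and is promised that improvement
$\delta$ is available. Our policies will not use the promise.

\begin{theorem}\label{thm:main}
Let $p=1/N$ for an integer $N\ge2$, and let $0<\delta\le1/20$.
\begin{enumerate}
\item If there is no mediator and $Y$ has no child, then $V_G(p,\delta)=\delta$.
\item If there is no mediator, $Y$ has a child, and labels are binary, then
\[
\frac{p\delta}{2+p}\le V_G(p,\delta)\le 2p\delta.
\]
\item If there is a mediator, and either $Y$ has no child or labels are binary,
then
\[
\frac{p\delta^2}{(1-p)^2}\le V_G(p,\delta)\le(1+3\delta)\frac{p\delta^2}{(1-p)^2}.
\]
The first inequality is an equality whenever $(1-p)/\delta$ is an integer.
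\item If $Y$ has a child and labels are general, then $V_G(p,\delta)=0$. Three
label values suffice.
\end{enumerate}
\end{theorem}

The lower bounds on $V_G$ hold for every $p\in(0,1/2]$. Since $V_G$ is
nondecreasing in $p$, taking $N=\lfloor1/p\rfloor$ in the upper bounds gives
Table~\ref{tab:main} for all such $p$. Section~\ref{sec:hard} constructs the hard
instances, and Section~\ref{sec:policy} gives the policies.

\section{Incentivizing Improvement Requires More Than Causal Discovery}
\label{sec:hard}

Each construction is a family of models with a common network. Variables of $G$
that we do not mention are constant. Proposition~\ref{prop:robust} removes this
degeneracy.

\subsection{Two Models with Opposite Incentives}

The reduction of \citet{miller2020} holds under their Assumption~4.1. It says
that for each edge, some intervention on the tail, chosen as a function of all
variables except the head, raises the mean of the head. The converse reduction
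fails even under this assumption.

\begin{theorem}\label{thm:zero}
There are two models $\scm_+$ and $\scm_-$ on the graph $T\to Y\to Z$, with $T$
and $Z$ binary and $Y\in\{0,\frac12,1\}$, such that:
\begin{enumerate}
\item they have the same network, which is strictly positive, is faithful to the
graph, and has overlap $1/2$;
\item both have $\OPT\ge1/20$ and satisfy the assumption above;
\item for every cost function, the improvement of every classifier in $\scm_-$ is
the negative of its improvement in $\scm_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
We arrange that reflecting the label about $1/2$ changes neither the network nor
the features. Let $T$ be a fair bit, let $U_Y$ be uniform on $\{1,\dots,5\}$, and
define
\[
\begin{array}{c|rrrrr}
u&1&2&3&4&5\\\hline
s_0(u)&0&0&0&1&-1\\
s_1(u)&1&1&-1&0&-1
\end{array}
\]
In $\scm_\pm$, set $Y:=(1\pm s_T(U_Y))/2$. In both models, $Z$ is the bit
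$\ind{Y=1/2}$, flipped independently with probability $1/4$.

Each row of the table has a symmetric distribution, so the networks coincide.
All twelve configurations have positive probability. The event $Y=1/2$ has
probability $3/5$ given $T=0$ and $1/5$ given $T=1$, so every two variables are
dependent. The odds ratio between $\ind{Y=1/2}$ and either of $T,Z$ is unchanged
by conditioning on the other. Hence the only conditional independence is that of
$T$ and $Z$ given $Y$. This proves the first claim.

Run both models on the same exogenous variables. The features agree, so
individuals take the same actions under any classifier and cost. Before and
after adaptation, the label in $\scm_-$ is one minus the label in $\scm_+$. This
proves the third claim.

Finally, consider the policy that switches $T$ exactly when $Z=1$. Both $s_0$ and
$s_1$ have mean zero, and $\ex[s_{1-t}\ind{s_t=0}]=1/5$ for $t=0,1$. Its
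improvement in $\scm_+$ is therefore
\[
\ex\Bigl[\bigl(\tfrac14+\tfrac12\ind{s_T=0}\bigr)\,\frac{s_{1-T}-s_T}{2}\Bigr]
=\frac14\cdot\frac15=\frac1{20}.
\]
Switching everyone has improvement zero. So switching exactly when $Z=0$ has
improvement $-1/20$ in $\scm_+$, and $1/20$ in $\scm_-$. These two policies also
verify the assumption for the edge $T\to Y$. For the edge $Y\to Z$, the
intervention $Y:=1/2$ raises the mean of $Z$ from $9/20$ to $3/4$.
\end{proof}

Both models admit an improving classifier, and no classifier improves in both.
Any randomized procedure that sees only the network and the cost therefore fails
the good incentives problem with probability at least $1/2$ in one of them.

The second reduction of \citet{miller2020} has no converse either. It concerns
\emph{outcome-monotonic} costs, which must vanish on exactly those actions that
do not raise the individual's expected label. For some feature vector, switching
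$T$ raises the expected label in $\scm_+$ and lowers it in $\scm_-$. No cost is
outcome-monotonic for both models.

\subsection{A Mediator Hides All but the Square}

\begin{theorem}\label{thm:ladder}
Suppose $G$ has a mediator. Let $p=1/N$ with $N\ge2$, let $0<\delta\le1-p$, and
put $K=\lfloor(1-p)/\delta\rfloor$. There is a finite family of models on $G$,
with a binary label and a common network of overlap $p$, such that every member
has $\OPT=\delta$ and every policy has average improvement at most
\[
\frac{p\delta}{(1-p)K}
\]
over the family.
\end{theorem}

\begin{proof}
Choose a directed path from $T$ to $Y$ with an interior vertex. Call its first
interior vertex $M$, and let any later interior vertices copy $M$. The mediator
will record the individual's rung and an encoding of her best action.

Let $T$ be uniform on $\Z_N$. Define
\[
C_0=\Z_N\setminus\{0\},\qquad C_l=\Z_N\quad(0<l<K),\qquad C_K=\{0\}.
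\]
The family is indexed by tuples $\tau=(\tau_0,\dots,\tau_K)$, where $\tau_l$ is a
permutation of $C_l$. The exogenous variable $U_M=(J,\Lambda)$ is uniform on
$\{0,\dots,K-1\}\times\Z_N$. Here $J$ is the individual's base rung, and
$\Lambda$ is the value of $T$ that lifts her. In model $\scm_\tau$, set
\[
L=J+\ind{T=\Lambda},\qquad M:=\bigl(L,\ \tau_L(\Lambda-T)\bigr),\qquad
Y:=\ind{U_Y<hL},
\]
where $h=\delta/(1-p)$ and $U_Y$ is uniform on $[0,1]$. Note that $hK\le1$.

\emph{The network does not depend on $\tau$.} For each fixed $T=a$, the map
$(J,\Lambda)\mapsto(L,\Lambda-a)$ is a bijection onto the set
$C=\{(l,d):d\in C_l\}$, which has $NK$ elements. Applying $\tau$ permutes $C$. So
$M$ is uniform on $C$ for every $a$ and $\tau$. No other equation involves
$\tau$.

\emph{Each model has $\OPT=\delta$.} Consider an individual with $T=a$ and
$M=(l,i)$. She has $\Lambda=a+d$, where $d=\tau_l^{-1}(i)$. Moving to $b\ne a$
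changes her expected label by
\begin{equation}\label{eq:ladder}
h\,\bigl(\ind{d=b-a}-\ind{d=0}\bigr).
\end{equation}
Her best action gains $h$ if $d\ne0$, and nothing otherwise. Hence
$\OPT(\scm_\tau)=h(1-p)=\delta$.

\emph{No policy does well on average.} Draw $\tau$ uniformly. The law of the
features does not depend on $\tau$, so we may average \eqref{eq:ladder} with
$a,l,i,b$ fixed. Then $d$ is uniform on $C_l$. The average equals $h/(N-1)$ for
$l=0$, zero for $0<l<K$, and $-h$ for $l=K$. Since $\Pr(L=0)=(N-1)/(NK)$, the
average improvement of any policy is at most $h/(NK)$, which is the stated bound.
\end{proof}

\subsection{A Child of a Binary Label Costs a Factor of the Overlap}

\begin{proposition}\label{prop:linearhard}
Suppose $G$ contains edges $T\to Y\to Z$. For $p=1/N$ with $N\ge2$ and
$0<\delta\le1/2$, there is a finite family of models on $G$, with a binary label
and a common network of overlap $p$, such that every member has $\OPT=\delta$ and
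every policy has average improvement at most $2p\delta$.
\end{proposition}

\begin{proof}
Let $T$ be uniform on $\Z_N$. Let $U_Y=(U,U')$ consist of independent bits with
means $1/2$ and $2\delta$. For $\ell\in\Z_N$, model $\scm_\ell$ sets
$Y:=U\oplus(U'\ind{T=\ell})$ and $Z:=Y$. The label is a fair bit given $T$, so
the network is common to all $\ell$. Also, $U'$ is independent of $(T,Z)$.

An individual with features $(a,z)$ who moves to $b\ne a$ therefore gains
$2\delta(1-2z)\ind{\ell\in\{a,b\}}$ in expectation. Those with $z=0$ can all gain
$2\delta$, and the rest cannot gain, so $\OPT=\delta$. For uniform $\ell$, the
event $\ell\in\{a,b\}$ has probability $2p$. The average improvement is thus at
most $\frac12\cdot2\delta\cdot2p$.
\end{proof}

These constructions do not rely on zero probabilities or unfaithfulness. The
ladder also resists a designer who can follow individuals through repeated
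adaptations. The proof is in Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:robust}
Fix $\eta>0$.
\begin{enumerate}
\item Each family in this section can be modified so that its common network is
strictly positive and faithful to $G$. The overlap, each value of $\OPT$, and the
best average improvement of a policy change by at most $\eta$.
\item For every $m$, there is a family as in Theorem~\ref{thm:ladder} for which
the bound holds in expectation, up to an additive $\eta$, even if the policy is
chosen after observing all factual and counterfactual values of $m$ independently
sampled individuals.
\end{enumerate}
\end{proposition}

\section{Causal Discovery Guarantees the Square}
\label{sec:policy}

Throughout this section, the network has overlap $p$, and the label is binary or
has no child. We first describe the counterfactual gains that such a model
allows, and then design policies against that description.

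\subsection{The Structure of Counterfactual Gains}

Let $W$ collect the exogenous variables of all features, other than $T$, that are
not descendants of $Y$. We condition on $W$ in the analysis, but policies do not
observe it. Let $\psi(x)=\ex[Y\mid X=x]$, and for $a\in\T$ define
\[
e_a=P_T(a\mid\PA_T),\qquad \varphi_a=\ex[Y^a\mid W],\qquad
\xi_a=\psi(X^a)-\varphi_a.
\]
Both $e_a$ and $\varphi_a$ are functions of $W$, with $e_a\ge p$ and
$\sum_ae_a=1$. The variable $\xi_a$ is the update to the predicted label that
comes from seeing its descendants.

\begin{lemma}\label{lem:gain}
We have $\ex[\xi_a\mid W]=0$, and $\xi_a=0$ if $Y$ has no child. There are
functions $\gamma_{ab}\in[0,2]$ of $W$, with $\gamma_{aa}=0$, such that every
policy satisfies
\begin{equation}\label{eq:gain}
I(\pi)=\ex\sum_{a,b}e_a\,\pi(b\mid X^a)\,D_{ab},
\qquad\text{where}\quad D_{ab}=\varphi_b-\varphi_a-\gamma_{ab}\,\xi_a.
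\end{equation}
\end{lemma}

\begin{proof}
Condition on all exogenous variables except $U_T$. This fixes every $(X^a,Y^a)$.
The event $T=a$ then has probability $e_a$, and on this event
$(X,Y)=(X^a,Y^a)$. Hence
\[
I(\pi)=\ex\sum_{a,b}e_a\,\pi(b\mid X^a)\,(Y^b-Y^a).
\]
It remains to compute $\ex[Y^b-Y^a\mid W,X^a]$.

Split the features into the non-descendants $X_{\rm nd}$ and the descendants
$X_{\rm de}$ of $Y$. The vector $X_{\rm nd}^a$ is a function of $W$. Given $W$,
the law of $(Y^a,X^a_{\rm de})$ is the product of the kernels of $Y$ and its
descendants, evaluated at $X^a_{\rm nd}$. This is also the observational law of
$(Y,X_{\rm de})$ given that value of $X_{\rm nd}$, which has positive probability
by overlap. Thus $\ex[Y^a\mid W,X^a]=\psi(X^a)=\varphi_a+\xi_a$, and so
$\ex[\xi_a\mid W]=0$.

If $Y$ has no child, then $X^a$ is a function of $W$. Hence $\xi_a=0$, and we take
$\gamma_{ab}=0$.

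Suppose instead that $Y$ is binary. Given $W$, the pair $(Y^a,Y^b)$ is a function
of $U_Y$, while $X^a$ is a function of $Y^a$ and the exogenous variables of the
descendants of $Y$. So $Y^b$ and $X^a$ are independent given $(W,Y^a)$. Every
function of a bit is affine, so
\[
\ex[Y^b\mid W,Y^a]=\varphi_b+\beta_{ab}(Y^a-\varphi_a).
\]
The slope $\beta_{ab}$ is a difference of two conditional probabilities and lies
in $[-1,1]$. We set it to $1$ if $Y^a$ is constant given $W$, so that always
$\beta_{aa}=1$. It follows that $\ex[Y^b\mid W,X^a]=\varphi_b+\beta_{ab}\xi_a$.
Take $\gamma_{ab}=1-\beta_{ab}$.
\end{proof}

The network does not identify $\gamma_{ab}$, but its sign is fixed: bad news
about a binary label never makes switching less attractive. This is the property
that fails in Theorem~\ref{thm:zero}.

\subsection{A Reduction from Improvement to Orienting Edges}

\begin{definition}[Redraw policy]
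Under the \emph{redraw policy} $\pi^*$, an individual with features $x$ moves to
each value $b$ other than her current one with probability
\[
\pi^*(b\mid x)=\bigl(1-\psi(x)\bigr)\,\frac{P_T(b\mid\pa_T)}{1-p}.
\]
With the remaining probability she stays.
\end{definition}

These probabilities sum to at most one, because her current value has conditional
probability at least $p$. The policy can be computed from the observational
distribution and the set of parents of $T$.

\begin{theorem}\label{thm:square}
In every model with overlap $p$ whose label is binary or has no child,
\[
I(\pi^*)\ \ge\ \frac{p}{(1-p)^2}\,\OPT^2.
\]
In particular, $\pi^*$ never lowers the mean label, and it raises the mean label
whenever any classifier does.
\end{theorem}

\begin{proof}
We express $I(\pi^*)$ as a sum of variances, and then bound the improvement of an
arbitrary policy by the square root of the same sum. Define the following
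functions of $W$:
\begin{gather*}
\bar\varphi=\sum_be_b\varphi_b,\qquad v=\sum_be_b(\varphi_b-\bar\varphi)^2,\qquad
\sigma_a^2=\ex[\xi_a^2\mid W],\\
\Gamma_a=\sum_be_b\gamma_{ab},\qquad Q_a=v+\Gamma_a\sigma_a^2.
\end{gather*}

\emph{The value of $\pi^*$.} Since $\psi(X^a)=\varphi_a+\xi_a$ and
$\ex[\xi_a\mid W]=0$,
\begin{equation}\label{eq:pair}
\ex\bigl[(1-\psi(X^a))D_{ab}\mid W\bigr]
=(1-\varphi_a)(\varphi_b-\varphi_a)+\gamma_{ab}\sigma_a^2.
\end{equation}
Moreover,
$\sum_{a,b}e_ae_b(1-\varphi_a)(\varphi_b-\varphi_a)
=\sum_ae_a\varphi_a(\varphi_a-\bar\varphi)=v$. Substituting into \eqref{eq:gain}
and using $D_{aa}=0$ gives
\begin{equation}\label{eq:value}
(1-p)\,I(\pi^*)=\ex\sum_ae_aQ_a.
\end{equation}

\emph{The value of any other policy.} Fix a policy $\pi$ and a value $a$, and
condition on $W$ throughout this step. Draw $B$ from $\pi(\cdot\mid X^a)$. Let
$q_b=\Pr(B=b\mid W)$ and $s=\sum_bq_b^2$. Then
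\begin{equation}\label{eq:split}
\ex[D_{aB}\mid W]=(\bar\varphi-\varphi_a)
+\sum_b(q_b-e_b)(\varphi_b-\bar\varphi)-\Cov(\gamma_{aB},\xi_a\mid W).
\end{equation}
We have $\sum_b(q_b-e_b)^2/e_b=\sum_bq_b^2/e_b-1\le s/p-1$. By Cauchy--Schwarz,
the middle term of \eqref{eq:split} is at most $\sqrt{s/p-1}\,\sqrt v$.

For the last term, let $\gamma_a^*=\max_b\gamma_{ab}$. Then $\gamma^*_a\le2$ and
$\gamma_a^*\le\Gamma_a/p$, so
\[
\Var(\gamma_{aB}\mid W)
=\frac12\sum_{b\ne b'}q_bq_{b'}(\gamma_{ab}-\gamma_{ab'})^2
\le\frac{1-s}{2}\,(\gamma_a^*)^2\le\frac{1-s}{p}\,\Gamma_a.
\]
The covariance is therefore at most $\sqrt{(1-s)/p}\,\sqrt{\Gamma_a\sigma_a^2}$
in absolute value. When we combine the two estimates by Cauchy--Schwarz, $s$
cancels:
\[
\ex[D_{aB}\mid W]-(\bar\varphi-\varphi_a)
\le\sqrt{\frac sp-1+\frac{1-s}{p}}\;\sqrt{v+\Gamma_a\sigma_a^2}
=\sqrt{\frac{1-p}{p}\,Q_a}.
\]

\emph{Comparison.} Multiply by $e_a$, sum over $a$, and average over $W$. The
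terms $e_a(\bar\varphi-\varphi_a)$ sum to zero. By \eqref{eq:gain}, Jensen's
inequality, and \eqref{eq:value},
\[
I(\pi)\le\sqrt{\frac{1-p}{p}\;\ex\sum_ae_aQ_a}
=\sqrt{\frac{(1-p)^2}{p}\,I(\pi^*)}.
\]
Take $\pi$ optimal and square, noting that $\OPT\ge0$.
\end{proof}

\subsection{Graphs Without a Mediator}

\begin{proposition}\label{prop:linear}
Suppose there is no mediator. If $Y$ has no child, the network determines a policy
that is optimal in every compatible model. If $Y$ is binary, the network
determines a policy with improvement at least $\frac{p}{2+p}\OPT$ in every
compatible model.
\end{proposition}

\begin{proof}
The parents of $Y$ other than $T$ are unaffected by $T$. So every $\varphi_b$ can
be computed from the individual's features and the kernel of $Y$. The same is
then true of $\xi_a$, where $a$ is her current value. Put
$r_b=\max_{b'}\varphi_{b'}-\varphi_b\ge0$, so that
$D_{ab}=r_a-r_b-\gamma_{ab}\xi_a$. With $\gamma_a^*=\max_b\gamma_{ab}$, define
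\[
g_1=\ex\sum_ae_ar_a,\qquad g_2=\ex\sum_ae_a\gamma_a^*\max\{-\xi_a,0\}.
\]
By \eqref{eq:gain}, $\OPT\le g_1+g_2$.

Let $\pi_1$ move everyone to the first maximizer of $\varphi_b$ in a fixed order.
This choice is a function of $W$, so $I(\pi_1)=g_1$. If $Y$ has no child, then
$g_2=0$ and $\pi_1$ is optimal.

Let $\pi_2$ move an individual with $\xi_a<0$ to each other value with
probability $p$, and leave everyone else in place. This is a policy because
$|\T|p\le1$. Using $e_b\ge p$,
\[
I(\pi_2)=p\,\ex\sum_ae_a\ind{\xi_a<0}\sum_b(r_a-r_b-\gamma_{ab}\xi_a)
\ge-p\,\ex\sum_br_b+pg_2\ge-g_1+pg_2.
\]
The mixture $\frac{1+p}{2+p}\pi_1+\frac1{2+p}\pi_2$ thus has improvement at least
$\frac p{2+p}(g_1+g_2)$.
\end{proof}

We can now assemble the classification.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:linear} gives the lower bounds in cases 1 and 2, and
Theorem~\ref{thm:square} gives the lower bound in case 3. In case 4, leaving
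everyone in place guarantees zero.

For the upper bound in case 1, let $T$ be a fair bit and let $Y$ be a bit with
conditional mean $2\delta T$, so that $\OPT=\delta$. In the other cases we use
that the worst improvement over a family is at most the average. In case 2, the
edge $T\to Y$ is present because there is no mediator, so
Proposition~\ref{prop:linearhard} applies.

In case 3, the bound of Theorem~\ref{thm:ladder} equals $p\delta^2/(1-p)^2$ times
$(1-p)/(\delta K)$. This factor is $1$ when $(1-p)/\delta$ is an integer. It is
always less than $1+1/K$, and $K>1/(2\delta)-1\ge1/(3\delta)$.

In case 4, embed the models of Theorem~\ref{thm:zero} in $G$. Copy $T$ along a
directed path to $Y$, let a child of $Y$ play the role of $Z$, and make all other
variables constant. Both models have overlap $1/2\ge p$ and $\OPT\ge\delta$.
Every policy has improvement at most zero in one of them.
\end{proof}

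\subsection{Several Manipulable Features}

The dependence on $\delta$ is the same when a nonempty set $A$ of ancestors of $Y$
is manipulable. Let $T=X_A$, and treat an adaptation as an intervention on all
coordinates of $T$. An individual may thus hold a manipulable feature at its
current value. This agrees with the convention of \citet{miller2020} unless one
manipulable feature descends from another. Say that there is a mediator if some
parent of $Y$ outside $A$ descends from $A$. Overlap now means that
$e(x)=\prod_{i\in A}P_{X_i}(x_i\mid\pa_{X_i})\ge p$ for all $x$.

\begin{proposition}\label{prop:several}
With these definitions, Theorem~\ref{thm:main} holds for every $A$, except that
the lower bound in case 3 becomes $p^2\delta^2/2$ and equality is no longer
asserted there.
\end{proposition}

The proof is in Appendix~\ref{sec:app}.

\section{Discussion}

The reduction of \citet{miller2020} cannot be upgraded to an equivalence, already
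on three variables. For binary labels a quantitative converse survives. On graphs
with a mediator, knowing the observational distribution and the parents of the
manipulable feature gives the same worst-case guarantee as knowing the result of
every experiment.

Our guarantees use randomization, the absence of hidden confounding, and an agent
model in which any change to $T$ can be incentivized. The ladder uses a mediator
with about $1/(p\delta)$ values, so better rates may hold for coarser mediators or
restricted structural equations. We have not determined the exact constant in the
linear case, or the dependence on $p$ in the quadratic case when several features
can be manipulated.

\appendix
\section{Missing Proofs}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
For the first part, replace each constant variable by an independent fair bit that
no other equation reads. A policy can use these bits only as a source of
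randomness, so none of the three quantities changes.

Next, give each variable an independent exogenous coin that comes up with
probability $\theta=\eta/(2n+2)$. We may assume $\eta<1$. When its coin comes up,
the variable follows an alternative equation, which has a strictly positive kernel
and is the same throughout the family. The models still share a network, and it is
now strictly positive. The overlap changes by at most $\theta$. With probability
at least $1-(n+1)\theta$, no coin comes up and all factual and counterfactual
values are unchanged. Individual gains lie in $[-1,1]$, so the improvement of
every policy in every model changes by at most $2(n+1)\theta=\eta$.

As the alternative kernels vary, the common network ranges over a nonempty open
set of parameters. For a fixed graph whose variables each take finitely many, and
at least two, values, the unfaithful parameters have Lebesgue measure zero
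\citep{meek1995}. Some choice of kernels is therefore faithful.

For the second part, add to $U_M$ an independent tag that is uniform on
$\{1,\dots,R\}$, and record the tag in $M$. Index the models by one tuple $\tau$
for each tag. The network is still common, and each model still has
$\OPT=\delta$. Draw the model uniformly and condition on the sample. The tuples
of tags absent from the sample remain uniform. By the proof of
Theorem~\ref{thm:ladder}, individuals with these tags contribute at most $h/(NK)$
to the expected improvement. The other tags cover at most an $m/R$ fraction of the
population, and so contribute at most $m/R$. Take $R\ge m/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:several}]
Let $W$ collect the exogenous variables of the features outside $A$ that are not
descendants of $Y$, and put $e_a=e(X^a)$. This is a function of $W$, because the
members of $A$ and their parents are ancestors of $Y$. Condition on all exogenous
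variables outside $A$. By induction along a topological order, $T=a$ holds exactly
when, for each $i\in A$, the equation for $X_i$ returns $a_i$ on the parent values
in $X^a$. By independence this event has probability $e_a$. In particular,
$\sum_ae_a=1$. The proof of Lemma~\ref{lem:gain} now applies unchanged. So does
the proof of Proposition~\ref{prop:linear}, since without a mediator the parents
of $Y$ outside $A$ are unaffected by $T$.

For case 3, move to each $b$ other than the current value with probability
$\pi(b\mid x)=p^2(1-\psi(x))/e(x)$. Each of these probabilities is at most
$p\le1/|\T|$, so $\pi$ is a policy. Apply \eqref{eq:gain} and \eqref{eq:pair},
and symmetrize the first term of \eqref{eq:pair} in $a$ and $b$. Since
$\gamma_{ab}\ge\gamma_{ab}^2/2$,
\[
I(\pi)=p^2\,\ex\sum_{a,b}\Bigl[\tfrac12(\varphi_b-\varphi_a)^2
+\gamma_{ab}\sigma_a^2\Bigr]\ \ge\ \frac{p^2}{2}\,\ex\sum_{a,b}D_{ab}^2.
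\]
On the other hand, $\OPT\le\ex\sum_ae_a\max_bD_{ab}$, so Jensen's inequality gives
$\OPT^2\le\ex\sum_{a,b}D_{ab}^2$. Hence $I(\pi)\ge p^2\OPT^2/2$.

For the upper bounds, take a directed path from $A$ to $Y$. In case 3, choose it
to enter $Y$ through a parent outside $A$. Let the last member of $A$ on this path
play the role of the single manipulable feature, and give the other members of $A$
a single value each. The rest of the path is a single edge in cases 1 and 2, and
has an interior vertex in case 3. The instances used in the proof of
Theorem~\ref{thm:main} can therefore be placed on this path, with the same overlap
and the same improvements.
\end{proof}

\end{document}
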